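\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bayes}{\mathrm{Bayes}}
\newcommand{\KL}{\mathrm{KL}}

\title{Distribution-free perfect calibration under label shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets are exactly valid for every distribution. Probability forecasts have had no such guarantee: binning is calibrated up to an error of order $n^{-1/2}$, and Venn predictors obtain exactness by reporting several probabilities. We show that the obstacle lies in the class proportions, which are the part of the distribution that label shift changes. For any $\eta>0$ we construct a randomized forecaster that is told the current proportions, outputs one probability vector, and then sees the label. For all class-conditional distributions and under arbitrary adaptive label shift, its \emph{entire infinite sequence} of forecasts and labels is within total variation $\eta$ of a perfectly calibrated one. Hence no calibration test, with any amount of data, has power exceeding its level by more than $\eta$. Under non-adaptive shifts in which all classes persist, the forecasts converge to the true posterior whenever the class-conditional distributions are linearly independent. For distinct overlapping classes this condition is necessary. On a finite feature space, the optimal Brier regret subject to our guarantee is $\Theta(\sqrt{T\log(1/\eta)})$. With no target labels, the same construction has marginal calibration error at most twice the error in the proportions, plus an exponentially small term.
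\end{abstract}

\tableofcontents

\section{Introduction}

Consider a classification problem with features $X$ in a standard Borel space $\calX$ and labels $Y\in\{1,\dots,K\}$, $K\ge2$. The joint distribution is determined by the class-conditional laws $P=(P_1,\dots,P_K)$ and a vector $q$ of class proportions in the simplex $\Delta_K$. Under \emph{label shift}~\cite{saerens}, $q$ changes while $P$ stays fixed. Uncertainty about $Y$ can be reported as a set that should contain it, or as a probability vector $h$ that should be \emph{calibrated}: $\Prob(Y=y\mid h)=h_y$ for all $y$. We are interested in guarantees that assume nothing about $P$.

For sets, such guarantees are exact. Run online with randomized tie-breaking, a conformal predictor errs independently across rounds, each time with probability exactly $\alpha$~\cite{vovk02}. Its label-conditional version remains valid under every label shift~\cite{alrw}. An observer of the errors cannot tell it from an oracle that knows $P$.

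For probabilities, less is available. Histogram binning with $n$ calibration points is calibrated up to an error of order $n^{-1/2}$~\cite{kumar,gupta20,gupta21}. Podkopaev and Ramdas~\cite{pr} carried this to label shift by reweighting. Their bound is the source calibration error, multiplied by a condition number of the importance weights, plus the error of the estimated weights. Sun et al.~\cite{sun} added an analysis of sharpness. Exact calibration has so far required set-valued output, as in Venn predictors~\cite{alrw,vp} and their extensions~\cite{vdl,allen,gz}. The calibrated member of such a set is selected by the unknown label. In the online literature~\cite{dawid}, randomized forecasters can be asymptotically calibrated on arbitrary sequences~\cite{fv} and can pass a test that is specified in advance~\cite{sandroni,vs}. Those forecasters depend on the test.

Podkopaev and Ramdas give two treatments of prediction sets under label shift, by reweighting and by conditioning on the label, but only the first for calibration. This work supplies the second. Our procedure, \emph{label-conditional binning}, announces the law that the bin index will have in each class, and then randomly moves a small fraction of points between bins so that the announcement comes true. It replaces the $n^{-1/2}$ term in the marginal calibration error by an exponentially small one (Section~\ref{sec:lcb}). Our main result is that, run online, it gives probability forecasts a counterpart of the exact validity of conformal prediction, while converging to the true posterior (Section~\ref{sec:valid}). We then determine, for overlapping classes, when any forecaster can do this, and we find the optimal cost in accuracy (Section~\ref{sec:limits}).

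Several ingredients are borrowed. Degrading an experiment by a Markov kernel is Blackwell's garbling~\cite{blackwell}. Sampling with probabilities that can only be estimated is the idea of Bernoulli factories~\cite{keane,nacu}. Keeping outputs independent of the unordered data underlies both online conformal validity~\cite{vovk02} and universal simulation~\cite{merhav}. Completeness of the unordered data was used to characterize Venn predictors in~\cite{vp}.

\section{Label-conditional binning}\label{sec:lcb}

A toy problem shows the idea. A diagnostic test has unknown sensitivity and specificity, both near $0.9$. Plugging estimates into Bayes' rule passes their error on to the forecast. Suppose instead that we flip the answer of the test occasionally, so that its sensitivity and specificity become exactly $0.89$. Bayes' rule for the degraded test is then exact under every prevalence. The right flipping probabilities are unknown. However, the law of the output is linear in them, so it is enough to estimate them \emph{without bias}.

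\subsection{Randomized bins}\label{sec:alg}

Fix a bin map $g:\calX\to\{1,\dots,M\}$, for example the binned output of a classifier trained on separate data. Let $\Gamma$ be the unknown $K\times M$ stochastic matrix $\Gamma_{ym}=P_y(g(X)=m)$. For a matrix $U$, we write $U_y$ for its $y$-th row, $\|U\|$ for the largest $\ell_1$ norm of a row, and $\|U\|_{\max}$ for the largest absolute entry. For $M\times M$ matrices we put $\|U\|_*=M\|U\|_{\max}$. This norm is submultiplicative and dominates $\|U\|$.

Let $A$ be an estimate of $\Gamma$ with a right inverse $R$, and let $\Lambda=R(A-\Gamma)$. Then
\begin{equation}\label{eq:identity}
\Gamma=A(I-\Lambda),\qquad\text{and hence}\qquad \Gamma\sum_{k=0}^{d-1}\Lambda^k=A-A\Lambda^d .
\end{equation}
So the matrix $\sum_k\Lambda^k$ converts the unknown $\Gamma$ into the known $A$. We estimate each power without bias, and add a little uniform noise to make the entries nonnegative.

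The procedure takes $K$ lists of feature vectors, one per class, an error budget $\beta\in(0,1)$, and a number of rounds $\tau$.

\paragraph{Step 1: announce a matrix.} Remove the first half (rounded down) of each list. These points form the \emph{pilot}, and the remaining lists form the \emph{bag}. Let $n$ be the smallest class size in the pilot, $A$ the pilot's matrix of empirical bin frequencies, and $R$ a right inverse of $A$ with least $\|R\|$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
d=\Big\lceil\log_2\frac{4\tau}{\beta}\Big\rceil,\qquad
\varepsilon=\sqrt{\frac{\log(8KM/\beta)}{2n}},\qquad
\omega=\sqrt{\frac{2d\log(6KM)}{n}},\\
a=3M\|R\|\varepsilon,\qquad \rho=2M\|R\|\omega,\qquad \delta=a+2\rho^2 .
\end{gathered}
\end{equation}
Announce $W=(1-\delta)A+\frac{\delta}{M}\one\one^\top$. If $n=0$, or $A$ has rank below $K$, or $\delta>1/2$, the procedure is \emph{idle}: it resets $\delta=1$, announces $W=\frac1M\one\one^\top$, and in Step 2 outputs a uniformly random bin.

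\paragraph{Step 2: randomize the bin of a new point $X$.} For each $k\le d$, cut every list in the bag into $k$ consecutive blocks whose lengths differ by at most one. Let $\widehat\Gamma^{k,i}$ be the empirical matrix of the $i$-th blocks, and put
\[
S_k=R(A-\widehat\Gamma^{k,1})\,R(A-\widehat\Gamma^{k,2})\cdots R(A-\widehat\Gamma^{k,k}).
\]
Let $\bar S_1=S_1\one\{\|S_1\|_*\le a\}$, and $\bar S_k=S_k\one\{\|S_k\|_*\le\rho^k\}$ for $k\ge2$. Output a bin $Z$ drawn from row $g(X)$ of
\begin{equation}\label{eq:phi}
\Phi=(1-\delta)\Big(I+\sum_{k=1}^{d-1}\bar S_k\Big)+\frac{\delta}{M}\one\one^\top .
\end{equation}

\paragraph{Step 3: update.} When the label $Y$ is revealed, append $X$ to list $Y$ of the bag and shuffle every list uniformly at random. Repeat Steps 2 and 3 for $\tau$ rounds.

\medskip
Lemma~\ref{lem:kernel} checks that $\Phi$ is a stochastic matrix which moves a point out of its bin with probability at most $\delta$. All steps take polynomial time, and none uses the class proportions. These enter only when $Z$ is turned into a forecast:
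\[
\Bayes(q,W,z)_y=\frac{q_yW_{yz}}{\sum_kq_kW_{kz}} .
\]

\subsection{Calibration without target labels}

We begin with the setting of~\cite{pr}: a labeled source sample and one test point $(X,Y)$ from a target with proportions $q$. We condition on the source labels. Let $\widehat q\in\Delta_K$ be any estimate of $q$ that is independent of the source sample and the test point. It may be computed from a separate source sample and unlabeled target data~\cite{lipton,garg}. Write $\pi^g(X)$ for the target posterior of $Y$ given $g(X)$.

\begin{theorem}\label{thm:split}
Suppose that the source sample has at least $2n$ points in each class, $n\ge1$. Run the procedure with $\tau=1$, and let $h=\Bayes(\widehat q,W,Z)$. For all $P$ and $q$,
\begin{equation}\label{eq:ece}
\E\big\|\Prob(Y=\cdot\mid h)-h\big\|_1\le4\beta+2\,\E\|\widehat q-q\|_1 .
\end{equation}
If $\Gamma$ has rank $K$, then, with $C$ depending only on $\Gamma$,
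\begin{equation}\label{eq:sharp}
\E\|h-\pi^g(X)\|_1\le C\sqrt{\frac{\log(2/\beta)}{n}}+2\,\E\|\widehat q-q\|_1 .
\end{equation}
\end{theorem}

See Appendix~\ref{app:lcb} for the proof. By accepting an error of order $\gamma$ in~\eqref{eq:sharp}, one can take $\beta=e^{-n\gamma^2}$. Essentially all remaining miscalibration then comes from $\widehat q$, and no condition number of the weights appears. The probability in~\eqref{eq:ece} averages over the calibration data, just as conformal coverage does. The bound in~\cite{pr} is conditional on those data. Our conditional calibration error is, on average, at most the right side of~\eqref{eq:sharp}.

\section{Perfect calibration}\label{sec:perfect}

A small error for each forecast can still add up to strong evidence of miscalibration over a long deployment. We therefore ask for a guarantee on the whole sequence.

In round $t=1,2,\dots$, an environment chooses proportions $q_t$ as a function of the earlier forecasts and labels. Then $Y_t\sim q_t$ and $X_t\sim P_{Y_t}$ are drawn with fresh randomness. The forecaster sees $(q_t,X_t)$, issues $h_t\in\Delta_K$, and then sees $Y_t$. The sequence $(h_t,Y_t)_t$ is the \emph{transcript}. Let $\calF_t=\sigma(h_1,Y_1,\dots,h_{t-1},Y_{t-1},h_t)$.

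\begin{definition}[Perfect calibration]\label{def:perfect}
A law of the transcript is \emph{perfectly calibrated} if $\Prob(Y_t=y\mid\calF_t)=h_{t,y}$ almost surely for all $t$ and $y$. A forecaster is \emph{$\eta$-perfect} up to time $T\le\infty$ if, for every $P$ and every environment, the law of $(h_t,Y_t)_{t\le T}$ is within total variation distance $\eta$ of a perfectly calibrated law.
\end{definition}

This is canonical calibration, conditional on the whole past transcript. Suppose that a test rejects with probability at most $\alpha$ under every perfectly calibrated law. It then rejects an $\eta$-perfect forecaster with probability at most $\alpha+\eta$, even if it was designed with knowledge of $P$ and of the forecaster. The forecaster $h_t=q_t$ is $0$-perfect but ignores the features. The question is whether an informative one exists.

\subsection{Calibration under arbitrary label shift}\label{sec:valid}

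Fix bin maps $g_0,g_1,\dots$ and budgets $\beta_0,\beta_1,\dots$. Epoch $j$ consists of the rounds $2^j\le t<2^{j+1}$. In epoch $j$, run the procedure of Section~\ref{sec:alg} with $(g,\beta,\tau)=(g_j,\beta_j,2^j)$. Its input is the bag left by the previous epoch, which is initially empty. Let $W_t$ and $Z_t$ be the announced matrix and the output in round $t$, and forecast $h_t=\Bayes(q_t,W_t,Z_t)$.

\begin{theorem}[Validity]\label{thm:valid}
If $\sum_j\beta_j\le\eta$, this forecaster is $\eta$-perfect up to $T=\infty$.

More precisely, let $q_t$ be any function of $(W_s,Z_s,Y_s)_{s<t}$. For every $P$, the law of $(W_t,Z_t,Y_t)_{t\ge1}$ is within total variation $\eta$ of a law under which, for all $t$,
\begin{equation}\label{eq:ideal}
\Prob\big(Y_t=y,\,Z_t=z\mid(W_s,Z_s,Y_s)_{s<t},\,W_t\big)=q_{t,y}\,(W_t)_{yz}.
\end{equation}
\end{theorem}

Thus the unknown laws $P_y$ have been replaced by known ones, at a total cost of $\eta$ for all time. The same data are reused in many rounds, so unbiasedness in each round would not suffice by itself. The proof shows that each output is also almost independent of the updated bag. Given everything issued so far, the bag therefore still looks like a new sample.

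The next result shows that asymptotically no information is lost. Suppose that each $g_{j+1}$ refines $g_j$, and that $g_j$ has at most $j+1$ bins. Let $\calG=\sigma(g_0,g_1,\dots)$. One can arrange for $\calG$ to be the full Borel $\sigma$-field, or the $\sigma$-field generated by a given classifier. Let $\pi_t(X_t)$ be the posterior of $Y_t$ given $(g_j(X_t))_{j\ge0}$ under the proportions $q_t$.

\begin{theorem}[Consistency]\label{thm:consistent}
Take $\beta_j=\eta/((j+1)(j+2))$ with $\eta\in(0,1)$. Suppose that $q_t$ depends only on the earlier labels, and that $q_{t,y}\ge q_{\min}>0$ for all $t,y$. If $P_1,\dots,P_K$ are linearly independent as measures on $\calG$, then
\[
\E\|h_t-\pi_t(X_t)\|_1\to0 .
\]
If they are linearly dependent, then $\Prob(h_t=q_t)\to1$. In particular, for $K=2$ the forecaster is consistent for every $P$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:valid}, together with two consequences. The first concerns prediction sets, and the second removes the need to know the proportions.

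\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Order the labels by decreasing $h_{t,y}$, breaking ties by index. With independent $u_t\sim\mathrm{Unif}[0,1]$, form the adaptive prediction sets of~\cite{romano},
\[
\mathcal C_t=\Big\{y:\ \sum_{y'\text{ before }y}h_{t,y'}+u_th_{t,y}\le1-\alpha\Big\}.
\]
The process is within total variation $\eta$ of one in which the errors $\one\{Y_t\notin\mathcal C_t\}$ are i.i.d.\ $\mathrm{Ber}(\alpha)$, and coverage is exactly $1-\alpha$ conditionally on $h_t$ and the past transcript.
\item[(b)] Suppose that the data are i.i.d.\ with unknown proportions $q$. Forecast $h_t=\Bayes(\widehat q_t,W_t,Z_t)$, where $\widehat q_{t,y}=(\#\{s<t:Y_s=y\}+\frac12)/(t-1+\frac K2)$. The transcript is within total variation $\eta$ of a law under which, for all $T$,
\[
\sum_{t\le T}\E\,\KL\big(\Prob(Y_t=\cdot\mid\calF_t)\,\big\|\,h_t\big)\le\frac{K-1}{2}\log T+C_K .
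\]
\end{enumerate}
\end{corollary}

The bound in (b) does not involve the feature space or the number of bins. Its leading term is the unavoidable cost of learning $q$ when there are no features at all~\cite{rissanen}.

\subsection{Necessary conditions and the optimal price}\label{sec:limits}

In this section $q_t=q$ is constant and has positive entries. We say that the classes \emph{overlap} if $\chi^2(P_k\|P_y)<\infty$ for all $k,y$. Gaussian classes with a common nonsingular covariance are an example.

Linear independence of the $P_y$ is the condition under which label shift is identifiable from unlabeled data~\cite{garg}. Its appearance in Theorem~\ref{thm:consistent} is not an artifact of the construction. A single linear relation among overlapping classes forces every $\eta$-perfect forecaster to nearly ignore the features.

\begin{theorem}\label{thm:dependent}
Suppose that the classes overlap and $P_1,\dots,P_K$ are linearly dependent. There is $C=C(P,q)$ such that every forecaster that is $\eta$-perfect up to a finite time $T$ satisfies
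\[
\frac1T\sum_{t\le T}\E\|h_t-q\|_2^2\le C\eta^{1/4}.
\]
\end{theorem}

Together, Theorems~\ref{thm:valid}--\ref{thm:dependent} give a characterization. For overlapping classes that are not all identical, \emph{consistent $\eta$-perfect forecasters exist for every $\eta>0$ if and only if $P_1,\dots,P_K$ are linearly independent.}

We next find the cost in accuracy. Let $\pi(x)$ be the true posterior. The quantity $\E\|h-\pi(X)\|_2^2$ is the excess Brier risk of $h$.

\begin{theorem}\label{thm:price}
Let $\calX$ be finite, and let $P_1,\dots,P_K$ be linearly independent with full support. There are constants $c,C,\eta_0>0$, depending only on $(P,q)$, for which the following hold.
\begin{enumerate}
\item[(a)] Let $e^{-T}\le\eta\le\eta_0$. Every forecaster that is $\eta$-perfect up to time $T$ has
\[
\sum_{t\le T}\E\|h_t-\pi(X_t)\|_2^2\ge c\sqrt{T\log(1/\eta)} .
\]
Label-conditional binning, with budgets depending only on $(T,\eta)$, is $\eta$-perfect up to time $T$ and makes this sum at most $C\sqrt{T\log(1/\eta)}$.
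\item[(b)] Let $e^{-n}\le\eta\le\min\{\eta_0,1/n\}$. Suppose that a procedure given $q$ and $n$ source points per class has $\E\|\Prob(Y=\cdot\mid h)-h\|_1\le\eta$ for all class-conditional laws. Then $\E\|h-\pi(X)\|_2^2\ge c\sqrt{\log(1/\eta)/n}$.
\end{enumerate}
\end{theorem}

The lower bounds hold at each such $P$, and not only in the worst case. Part (b) shows that the trade-off in Theorem~\ref{thm:split} is optimal. Part (a) also rules out ordinary histogram binning. Its regret here is $O(\log T)$, so it is not $\eta_0$-perfect for large $T$.

Finally, the slack $\eta$, the known proportions and the label feedback are each needed.

\begin{proposition}\label{prop:needed}
\begin{enumerate}
\item[(a)] A $0$-perfect forecaster has $h_t=q$ almost surely.
\item[(b)] Let $K=2$, and suppose that the forecaster is not told $q$. There is an absolute constant $\eta_1>0$ such that, for each $T$, some $(P,q)$ puts the transcript of rounds $T+1,\dots,2T$ at distance at least $\eta_1$ from every perfectly calibrated law.
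\item[(c)] Suppose that the forecaster receives $n\ge1$ source points per class, never sees the labels $Y_t$, and is $\eta$-perfect up to time $T$. If the classes overlap, then with probability at least $1-C\sqrt\eta$,
\[
\frac1T\sum_{t\le T}\|h_t-q\|_2^2\le C\sqrt{\frac{n\log(2/\eta)}{T}},\qquad C=C(P,q).
\]
\end{enumerate}
\end{proposition}

Parts (a) and (b) are versions of classical obstructions~\cite{alrw,rissanen}. Appendix~\ref{app:limits} contains the proofs for this section.

\section{Discussion}

The label shift model separates the class proportions from the class-conditional laws, and the two behave differently under calibration. Error in the proportions necessarily shows in the forecasts. Error in the class-conditional laws, although these are infinite-dimensional, can be traded for a small loss of sharpness. After that trade, a single probability vector has nearly the same kind of validity as a conformal prediction set.

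The guarantee has limits. The forecaster is randomized. As with any notion of calibration, the conditioning is on forecasts and labels, so an auditor who also sees the features is not covered. The constants in~\eqref{eq:params} are conservative, and the procedure stays idle until the sample is large. We have not optimized the dependence on $K$ and $M$, and we report no experiments. Two questions remain open: the optimal regret for continuous features under smoothness assumptions, and the characterization of consistency for classes that do not overlap.

\appendix

\section{Label-conditional binning}\label{app:lcb}

A bag is \emph{fresh} if its lists are independent and list $y$ is an i.i.d.\ sample from $P_y$. A pilot or a bag is \emph{good} if its empirical matrix is within $\varepsilon$ of $\Gamma$ in $\|\cdot\|_{\max}$.

Suppose that the procedure is not idle. Then $\rho\le1/2$, and $\|R\|\ge1$ because $AR=I$ and $\|A\|=1$. From~\eqref{eq:params},
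\begin{equation}\label{eq:basic}
1/n\le\varepsilon\le\omega\le1/4,\qquad 2\le d\le n\omega^2\le n .
\end{equation}
Here $\varepsilon\le\omega$ follows from $\log(8KM/\beta)\le\log(2KM)+d\log2$. Every list in the bag has at least $n$ entries, so all blocks in Step 2 are nonempty.

\subsection{Simulating the announced matrix}

\begin{lemma}\label{lem:kernel}
The matrix $\Phi$ in~\eqref{eq:phi} is stochastic, and its diagonal entries are at least $1-\delta$.
\end{lemma}

\begin{proof}
Since $(A-\widehat\Gamma^{k,k})\one=0$, every $\bar S_k$ has zero row sums. So the rows of $\Phi$ sum to one. Moreover $\|\sum_k\bar S_k\|_*\le a+\sum_{k\ge2}\rho^k\le\delta$, so every entry of $\sum_k\bar S_k$ is at least $-\delta/M$. Hence $\Phi\ge(1-\delta)I$ entrywise.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:step}
Fix a good pilot for which the procedure is not idle, and fix a label $y$. Let $B$ be a fresh bag whose lists have length at least $n$, and let $X\sim P_y$ be independent of $B$. Let $Z$ be the output of Step 2 and $B^+$ the bag after Step 3. Then $B^+$ is fresh, and
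\[
\E\Big[\big\|\Prob(Z=\cdot\mid B^+)-W_y\big\|_1\,\one\{B^+\text{ is good}\}\Big]\le2^{1-d}.
\]
\end{lemma}

\begin{proof}
Freshness of $B^+$ is immediate. The matrices $A$ and $R$ are held fixed throughout.

\emph{An exact identity.} Define the row vector
\[
\xi=\Big(I+\sum_{k=1}^{d-1}S_k\Big)_{g(X)}-A_y+(AS_d)_y .
\]
The factors of $S_k$ are independent with mean $\Lambda$, so $\E S_k=\Lambda^k$. Also $g(X)\sim\Gamma_y$ is independent of $B$. By~\eqref{eq:identity}, $\E\xi=0$. This computation holds for \emph{every} stochastic matrix $\Gamma$, whether or not it is close to $A$.

Now $\xi$ depends only on the arrangement of bin indices in $(B,X)$. Let $N_{km}$ be the number of points of class $k$ in bin $m$ among $(B,X)$. Then
\[
0=\E\xi=\sum_N\Big(\prod_{k,m}\Gamma_{km}^{N_{km}}\Big)\sum_{\text{arrangements with counts }N}\xi .
\]
The right side is a polynomial that is homogeneous in each row of $\Gamma$. It therefore vanishes on all matrices with positive entries, and so all its coefficients vanish. Given $B^+$, the pair $(B,X)$ is a uniformly random rearrangement of $B^+$ within classes. Its bin indices are thus uniform over the arrangements with counts $N$. Consequently $\E[\xi\mid B^+]=0$. With~\eqref{eq:phi}, this gives
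\begin{equation}\label{eq:defect}
\big\|\Prob(Z=\cdot\mid B^+)-W_y\big\|_1\le\E\Big[\sum_{k=1}^{d-1}\|S_k-\bar S_k\|_*+\|S_d\|_*\ \Big|\ B^+\Big].
\end{equation}

\emph{The first-order term.} The empirical matrices of $B$ and $B^+$ differ by at most $1/n\le\varepsilon$ in each entry. If $B^+$ is good, then $\|A-\widehat\Gamma^{1,1}\|_{\max}\le3\varepsilon$. In that case $\|S_1\|_*\le a$, so $\bar S_1=S_1$.

\emph{Higher orders.} Fix $2\le k\le d$. Let $\zeta_i=\|\widehat\Gamma^{k,i}-\Gamma\|_{\max}$ and $\zeta=(\frac1k\sum_i\zeta_i^2)^{1/2}$. Each block has at least $b=\lfloor n/k\rfloor\ge n/(2k)$ entries. Hoeffding's inequality gives $\Prob(b\zeta_i^2>u)\le2KMe^{-2u}$, and so $\E e^{b\zeta_i^2}\le1+2KM\le3KM$. The $\zeta_i$ are independent, whence
\[
\E e^{n\zeta^2/2}\le(3KM)^k .
\]
The pilot is good and $\varepsilon\le\omega$. By the inequality of arithmetic and geometric means,
\[
\|S_k\|_*\le\prod_{i=1}^kM\|R\|(\varepsilon+\zeta_i)\le\big(M\|R\|(\omega+\zeta)\big)^k\le\rho^k\max\{1,\zeta/\omega\}^k .
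\]
For $x\ge1$ we have $x^k\le e^{k(x^2-1)/2}\le e^{n\omega^2(x^2-1)/2}$, by~\eqref{eq:basic}. Therefore
\[
\E\big[\|S_k\|_*\one\{\|S_k\|_*>\rho^k\}\big]\le\rho^ke^{-n\omega^2/2}\,\E e^{n\zeta^2/2}\le\rho^k(6KM)^{-d}(3KM)^k\le\rho^k2^{-d}.
\]
The expectation of~\eqref{eq:defect} on the event that $B^+$ is good is thus at most $\rho^d+2^{-d}\sum_{k\ge2}\rho^k\le2^{1-d}$.
\end{proof}

Next we follow a run of $\tau$ rounds. Let $H$ be any initial information that determines the lengths of the input lists. The \emph{record} consists of $H$, the pilot, and the labels and outputs so far. Each label is drawn from a distribution that is an arbitrary function of the current record.

The \emph{ideal law} of the pair (record, bag) is defined as follows. The variable $H$ keeps its law. The pilot is a new sample of the prescribed sizes. Labels follow the same rule as before. Given the record and its label $Y$, each output is drawn from $W_Y$. Given the whole record, the bag is fresh with the prescribed lengths.

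\begin{lemma}\label{lem:run}
Suppose that the input lists are fresh given $H$. After $\tau$ rounds, the law of (record, bag) is within total variation $\beta$ of the ideal law.
\end{lemma}

\begin{proof}
After Step 1 the true and ideal laws agree, so we may condition on $H$ and the pilot. If the procedure is idle, the two laws continue to agree. If $n\ge1$, Lemma~\ref{lem:hoeffding} shows that the pilot fails to be good with probability at most $2KMe^{-2n\varepsilon^2}=\beta/4$. It remains to bound the distance by $3\beta/4$ for a good pilot when the procedure is not idle.

We may generate the new features of each class in advance, as an i.i.d.\ sequence, and read them off as that label occurs. Whatever labels are chosen, list $y$ is then always a rearrangement of an initial segment, of length at least $n$, of one i.i.d.\ sequence from $P_y$. By Lemma~\ref{lem:hoeffding}, the probability that the bag ever fails to be good is at most $\beta/4$.

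Let $\nu_t$ and $\mu_t$ be the true and ideal laws of (record, bag) after $t$ rounds. Let $\calK$ be the true transition kernel, and let $G$ be the indicator that the current bag is good. Define sub-probability measures by $\nu_0'=\nu_0=\mu_0$ and $\nu_t'=G\cdot(\nu_{t-1}'\calK)$. By the previous paragraph, $\nu_t-\nu_t'$ is a positive measure of mass at most $\beta/4$.

Under $\mu_{t-1}\calK$ and under $\mu_t$, the old record, the new label and the new bag have the same joint law. Only the conditional law of the new output differs. By Lemma~\ref{lem:step}, the measure $|G\cdot(\mu_{t-1}\calK-\mu_t)|$ has mass at most $2^{1-d}$. Moreover,
\[
\nu_t'-\mu_t\le G\cdot(\nu_{t-1}'\calK-\mu_t)\le(\nu_{t-1}'-\mu_{t-1})^+\calK+|G\cdot(\mu_{t-1}\calK-\mu_t)| .
\]
By induction, $(\nu_\tau'-\mu_\tau)^+$ has mass at most $\tau2^{1-d}\le\beta/2$. The total variation distance equals the mass of $(\nu_\tau-\mu_\tau)^+$, which is at most $\beta/2+\beta/4$.
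\end{proof}

\subsection{Sharpness and the proof of Theorem~\ref{thm:split}}

\begin{lemma}\label{lem:sharp}
Suppose that $\Gamma R_0=I$, that the pilot is fresh with fixed class sizes and $n\ge1$, and that $(X,Y)$ has proportions $q$ and is independent of the pilot. There is an absolute constant $C$ such that, for any bag and any $q'\in\Delta_K$,
\[
\E\|\Bayes(q',W,Z)-\pi^g(X)\|_1\le2\|q'-q\|_1+CKM^2\|R_0\|^2(\varepsilon+\omega^2).
\]
\end{lemma}

\begin{proof}
Condition on the pilot. By Lemma~\ref{lem:kernel}, replacing $Z$ by $g(X)$ changes the left side by at most $2\delta$. Apply Lemma~\ref{lem:posterior} to the joint laws $q_y\Gamma_{ym}$ and $q'_yW_{ym}$, and use $\|W-\Gamma\|\le2\delta+\|A-\Gamma\|$. This bounds the conditional expectation by
\[
2\|q'-q\|_1+6\delta+2\|A-\Gamma\|.
\]
The same bound is trivial in the idle case, where $\delta=1$.

If $\|A-\Gamma\|\|R_0\|\le1/2$, then $AR_0=I+(A-\Gamma)R_0$ is invertible, and $R_0(AR_0)^{-1}$ is a right inverse of $A$ with norm at most $2\|R_0\|$. Idle or not, we then have
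\[
\delta\le2(a+2\rho^2)\le12M\|R_0\|\varepsilon+64M^2\|R_0\|^2\omega^2 .
\]
Otherwise $\delta\le1\le2\|R_0\|\|A-\Gamma\|$. To finish, note that $\|R_0\|\ge1$ and $\E\|A-\Gamma\|\le\sum_{y,m}\sqrt{\Gamma_{ym}/n}\le K\sqrt{M/n}\le KM\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $e_y$ denote the $y$-th unit vector. The left side of~\eqref{eq:ece} is the supremum of $\E[\varphi(h)\cdot(e_Y-h)]$ over measurable $\varphi:\Delta_K\to[-1,1]^K$. The integrand lies in $[-2,2]$. By Lemma~\ref{lem:run} with $H=\widehat q$ and $\tau=1$, passing to the ideal law changes this expectation by at most $4\beta$.

Under the ideal law, $\E[e_Y\mid\widehat q,W,Z]=\Bayes(q,W,Z)$. So the expectation is at most $\E\|\Bayes(q,W,Z)-\Bayes(\widehat q,W,Z)\|_1$, which Lemma~\ref{lem:posterior} bounds by $2\E\|\widehat q-q\|_1$.

For~\eqref{eq:sharp}, let $x=\log(2/\beta)/n$. Then $\varepsilon+\omega^2\le C(\sqrt x+x)$, with $C$ depending on $K$ and $M$. If $x\le1$, apply Lemma~\ref{lem:sharp}. If $x>1$, the claim is trivial.
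\end{proof}

\section{Perfect calibration}

\subsection{Proofs for Section~\ref{sec:valid}}\label{app:valid}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let the record contain all pilots, labels and outputs so far. It determines the matrices $W_t$ and the list lengths. Define the ideal law epoch by epoch, as before Lemma~\ref{lem:run}. It satisfies~\eqref{eq:ideal}.

Let $\nu^j$ and $\mu^j$ be the true and ideal laws of (record, bag) at the start of epoch $j$, and let $\calK^j$ be the true transition over that epoch. The bag is fresh given the record under $\mu^j$, so Lemma~\ref{lem:run} gives $d_{\mathrm{TV}}(\mu^j\calK^j,\mu^{j+1})\le\beta_j$. Markov kernels do not increase total variation. Hence
\[
d_{\mathrm{TV}}(\nu^{j+1},\mu^{j+1})\le d_{\mathrm{TV}}(\nu^j,\mu^j)+\beta_j .
\]
Since $\nu^0=\mu^0$, the two laws of the record differ by at most $\eta$ on every event that depends on finitely many rounds. These events form a generating algebra, so the bound extends to all events.

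The transcript is a function of the record. Under~\eqref{eq:ideal}, Bayes' rule shows that $h_t$ is the conditional law of $Y_t$ given $(W_s,Z_s,Y_s)_{s<t}$, $W_t$ and $Z_t$. By the tower property, it is also the conditional law given $\calF_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
Let $t$ lie in epoch $j$, and let $\Gamma^{(j)}$ be the matrix of $g_j$. Condition on $Y_1,\dots,Y_{t-1}$. This fixes $q_t$ and the pilot sizes. The labels do not depend on the features, and the shuffles and splits do not look at feature values. Hence the pilot is fresh and is independent of $(X_t,Y_t)$.

The number of points of each class in epoch $j-1$ stochastically dominates $\mathrm{Bin}(2^{j-1},q_{\min})$. So there is $c=c(q_{\min})>0$ such that the value $n_j$ of $n$ in epoch $j$ satisfies, for all large $j$,
\begin{equation}\label{eq:counts}
\Prob(n_j<c2^j)\le Ke^{-c2^j}.
\end{equation}

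\emph{Independent case.} The subspaces $\{v:v^\top\Gamma^{(j)}=0\}$ decrease in $j$. Their intersection is $\{0\}$, because a finite signed measure that vanishes on a generating algebra vanishes. So some $\Gamma^{(j_0)}$ has a right inverse $R_0$. For $j\ge j_0$, give each bin of $g_j$ the row of $R_0$ that belongs to the bin of $g_{j_0}$ containing it. This yields a right inverse of $\Gamma^{(j)}$ with the same norm. In epoch $j$ we have $M\le j+1$ and $d=O(j)$. Lemma~\ref{lem:sharp} and~\eqref{eq:counts} therefore give $\E\|h_t-\pi^{g_j}(X_t)\|_1\to0$, where the posterior is taken under $q_t$.

Let $\bar P=\frac1K\sum_yP_y$, and let $f_y=dP_y/d\bar P$ on $\calG$. By Lemma~\ref{lem:posterior}, whatever the value of $q_t$,
\[
\E\|\pi^{g_j}(X_t)-\pi_t(X_t)\|_1\le2\max_y\big\|\E_{\bar P}[f_y\mid g_j]-f_y\big\|_{L^1(\bar P)} .
\]
The right side tends to zero by martingale convergence.

\emph{Dependent case.} Let $v\ne0$ satisfy $v^\top\Gamma^{(j)}=0$. If the pilot is good and $AR=I$, then $v^\top=v^\top(A-\Gamma^{(j)})R$. Thus $\|v\|_1\le\|v\|_1M\varepsilon\|R\|$, so $a\ge3$ and the procedure is idle. Hence $\Prob(h_t=q_t)\ge1-\beta_j/4\to1$. For $K=2$, dependence means that $P_1=P_2$ on $\calG$, and then $\pi_t=q_t$.
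\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Work under the law~\eqref{eq:ideal}.

(a) Given $\calF_t$ and $u_1,\dots,u_{t-1}$, the label has law $h_t$. So $\sum_{y'\text{ before }Y_t}h_{t,y'}+u_th_{t,Y_t}$ is conditionally uniform on $[0,1]$. Both claims follow.

(b) Given the past and $(W_t,Z_t)$, the label has law $\Bayes(q,W_t,Z_t)$. The divergence between the joint laws $q_y(W_t)_{yz}$ and $\widehat q_{t,y}(W_t)_{yz}$ is $\KL(q\|\widehat q_t)$. By the chain rule, $\E\,\KL(\Bayes(q,W_t,Z_t)\|h_t)\le\E\,\KL(q\|\widehat q_t)$. By convexity, conditioning only on $\calF_t$ cannot increase the left side. Now apply Lemma~\ref{lem:kt}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:limits}}\label{app:limits}

The lower bounds rest on the fact that an $\eta$-perfect forecaster has a small \emph{total} squared calibration error.

\begin{lemma}\label{lem:total}
Let a law $\nu$ of a finite transcript be within total variation $\eta$ of a perfectly calibrated law $\mu$. Let $r_t=\nu(Y_t=\cdot\mid\calF_t)$ and $V=\sum_t\|h_t-r_t\|_2^2$. Then $\E_\nu\min\{1,V\}\le3\sqrt\eta$.
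\end{lemma}

\begin{proof}
Take a version of $r_t$ that is an everywhere defined, $\Delta_K$-valued function of $(h_1,Y_1,\dots,h_t)$, and put $u_t=h_t-r_t$. Choose $\calF_t$-measurable $\lambda_t\in[0,1]$ such that $\sum_{s\le t}\lambda_s\|u_s\|_2^2=\min\{1,\sum_{s\le t}\|u_s\|_2^2\}$ for all $t$. Define
\[
F=\sum_t\lambda_tu_t\cdot(h_t-e_{Y_t})=\min\{1,V\}+\sum_t\lambda_tu_t\cdot(r_t-e_{Y_t}).
\]
The first sum is a martingale under $\mu$, and the second is a martingale under $\nu$. In each case the conditional variances are at most $\lambda_t\|u_t\|_2^2$, and these add up to at most one. Thus $\E_\mu F=0$ and $\E_\mu F^2\le1$, while $\E_\nu F=\E_\nu\min\{1,V\}$ and $\E_\nu F^2\le4$. Couple the two laws so that they differ with probability at most $\eta$. Cauchy--Schwarz gives $\E_\nu F-\E_\mu F\le(2+1)\sqrt\eta$.
\end{proof}

Given $X_t$, the label $Y_t$ is independent of the past and of $h_t$. Hence
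\begin{equation}\label{eq:tower}
r_t=\E[\pi(X_t)\mid\calF_t].
\end{equation}
Below, primes refer to an alternative $P'$, and $C$ denotes constants that depend only on $(P,q)$.

\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
After relabeling and scaling, $\sum_yv_yP_y=0$ with $v_1=1$. Then $\sum_yv_y\pi_y(X_t)/q_y=0$ almost surely. By~\eqref{eq:tower}, the same relation holds for $r_t$. Writing $\ell_{t,y}=h_{t,y}/q_y$, we get $|v\cdot\ell_t|\le C\|h_t-r_t\|_2$. Lemma~\ref{lem:total} gives
\begin{equation}\label{eq:rel}
\E\min\Big\{1,\sum_t(v\cdot\ell_t)^2\Big\}\le C\sqrt\eta .
\end{equation}

Fix $k\ne1$ and let $s=T^{-1/2}$. Define $P'$ by replacing $P_1$ with $P_1'=(P_1+sP_k)/(1+s)$. The vector $v'=v+s(e_1-e_k)$ satisfies $\sum_yv_y'P_y'=0$, so~\eqref{eq:rel} holds for $v'$ under $P'$. Also $\chi^2(P_1\|P_1')\le s^2\chi^2(P_k\|P_1)\le C/T$. By Lemma~\ref{lem:change}, under $P$,
\[
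\E\min\Big\{1,\sum_t(v'\cdot\ell_t)^2\Big\}\le C\eta^{1/4}.
\]
Now
\[
\frac1T\sum_t(\ell_{t,1}-\ell_{t,k})^2=\sum_t\big((v'-v)\cdot\ell_t\big)^2\le2\sum_t(v\cdot\ell_t)^2+2\sum_t(v'\cdot\ell_t)^2 .
\]
The left side is also at most $(\min_yq_y)^{-2}$, so its expectation is at most $C\eta^{1/4}$. Since $\sum_yq_y\ell_{t,y}=1$, we have $|\ell_{t,y}-1|\le2\max_k|\ell_{t,1}-\ell_{t,k}|$ for each $y$. Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Upper bound in (a).} Let every $g_j$ be the identity. Put $J=\lfloor\log_2T\rfloor$ and $\beta_j=\eta2^{j-J-1}$ for $j\le J$. These budgets sum to less than $\eta$, so the proof of Theorem~\ref{thm:valid} gives validity up to time $T$.

Let $L=\log(2/\eta)$. In every epoch $d\le C(L+J)$. As in the proof of Theorem~\ref{thm:consistent}, Lemma~\ref{lem:sharp} and~\eqref{eq:counts} show that, for $t$ in epoch $j$,
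\[
\E\|h_t-\pi(X_t)\|_1\le C\min\bigg\{1,\sqrt{\frac{L+J-j}{2^j}}+\frac{L+J}{2^j}\bigg\}\le2C\bigg(\sqrt{\frac{L+J-j}{2^j}}+\frac{J}{2^j}\bigg).
\]
Multiplying by $2^j$ and summing over $j\le J$ gives $O(\sqrt{TL}+J^2)=O(\sqrt{TL})$. Finally, $\|h_t-\pi\|_2^2\le\|h_t-\pi\|_1$.

\emph{An alternative for the lower bounds.} The $P_y$ are not all equal, so after relabeling $p(x)=\pi_1(x)$ is not constant. Let $p^*\in(0,1)$ be its maximum and $\calX^*$ the set where it is attained. Let $\gamma>0$ be the gap between $p^*$ and the next value of $p$, and let $m^*=\Prob(X\in\calX^*)>0$. Define $P'$ by replacing $P_1$ with
\[
P_1'=(1-s)P_1+sP_1(\,\cdot\mid X\notin\calX^*),\qquad\text{and put}\qquad\theta=sp^*(1-p^*)/3 .
\]
On $\calX^*$ the new posterior is $p'=(1-s)p^*/(1-sp^*)\le p^*-3\theta$. Off $\calX^*$, we have $p'\to p\le p^*-\gamma$ as $s\to0$. So there is $s_0>0$ such that, for $s\le s_0$,
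\[
\max_xp'(x)\le p^*-3\theta\qquad\text{and}\qquad\chi^2(P_1\|P_1')\le Cs^2 .
\]

\emph{Lower bound in (a).} Take $s=c_1\sqrt{\log(1/\eta)/T}$. Since $\log(1/\eta)\le T$, a small enough $c_1=c_1(P,q)$ ensures that $s\le s_0$ and $(1+Cs^2)^{2T}\le\eta^{-1/4}$. Let
\[
N_1=\#\{t:h_{t,1}>p^*-2\theta\},\qquad N_2=\#\{t:|h_{t,1}-r_{t,1}|>\theta\}.
\]
Under $P'$, equation~\eqref{eq:tower} gives $r'_{t,1}\le p^*-3\theta$. So $\Prob'(N_1\ge\theta^{-2})\le3\sqrt\eta$ by Lemma~\ref{lem:total}, and $\Prob(N_1\ge\theta^{-2})\le\sqrt3\,\eta^{1/8}$ by Lemma~\ref{lem:change}. Lemma~\ref{lem:total} under $P$ gives $\Prob(N_2\ge\theta^{-2})\le3\sqrt\eta$. Every round with $r_{t,1}>p^*-\theta$ is counted in $N_1$ or $N_2$. Since $\theta^{-2}\le CT/\log(1/\eta)$, for small enough $\eta_0$ we obtain
\begin{equation}\label{eq:rare}
\frac1T\sum_t\Prob(r_{t,1}>p^*-\theta)\le\frac{2}{T\theta^2}+\sqrt3\,\eta^{1/8}+3\sqrt\eta\le\frac{m^*}{2}.
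\end{equation}

Let $\sigma_t=\Prob(X_t\in\calX^*\mid\calF_t)$. By~\eqref{eq:tower}, $r_{t,1}\ge\sigma_tp^*\ge p^*-(1-\sigma_t)$. So $1-\sigma_t\ge\theta$ whenever $r_{t,1}\le p^*-\theta$. Also $\mathrm{Var}(p(X_t)\mid\calF_t)\ge\gamma^2\sigma_t(1-\sigma_t)$. As $h_t$ is $\calF_t$-measurable,
\begin{equation}\label{eq:var}
\E\|h_t-\pi(X_t)\|_2^2\ge\E\,\mathrm{Var}(p(X_t)\mid\calF_t)\ge\gamma^2\theta\big(m^*-\Prob(r_{t,1}>p^*-\theta)\big).
\end{equation}
Summing over $t$ and using~\eqref{eq:rare} gives $\gamma^2m^*\theta T/2$, which has the claimed order.

\emph{Part (b).} Take $s=c_1\sqrt{\log(1/\eta)/n}$, and let $r=\Prob(Y=\cdot\mid h)$. Since $\eta\le1/n$, we have $\theta\ge\sqrt\eta$ once $\eta_0$ is small. Markov's inequality gives $\Prob'(h_1>p^*-2\theta)\le\eta/\theta\le\sqrt\eta$, and likewise $\Prob(|h_1-r_1|>\theta)\le\sqrt\eta$. At most $n+1\le2n$ observations have different laws under $P$ and $P'$. So Lemma~\ref{lem:change} gives $\Prob(h_1>p^*-2\theta)\le\eta^{1/8}$. Thus $\Prob(r_1>p^*-\theta)\le m^*/2$ for small $\eta_0$. Inequality~\eqref{eq:var}, with $\sigma(h)$ in place of $\calF_t$, finishes the proof.
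\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
(a) Let every $P_y'$ equal $\frac1K\sum_kP_k$. Under $P'$ the label $Y_t$ is independent of $\calF_t$, so $h_t=q$ almost surely. The law of the first $t$ rounds under $P$ is absolutely continuous with respect to their law under $P'$.

(b) Take $P_1=P_2$, $q=(\frac12,\frac12)$ and $q'=(\frac12+s,\frac12-s)$, with $s=1/(4\sqrt T)$. Then $\chi^2(q\|q')\le1/(3T)$. Let $V=\sum\|h_t-q\|_2^2$ and $V'=\sum\|h_t-q'\|_2^2$, summed over $T<t\le2T$. We always have $V+V'\ge Ts^2=1/16$. If the transcript is $\eta$-close to a perfectly calibrated law under both $q$ and $q'$, Lemmas~\ref{lem:total} and~\ref{lem:change} give $1/16\le3\sqrt\eta+\sqrt6\,\eta^{1/4}$. This fails for small $\eta$.

(c) Put $u_t=h_t-q$ and $z=\sqrt{8T\log(2/\eta)}$. The sum $\sum_tu_t\cdot(e_{Y_t}-h_t)$ is a martingale under any perfectly calibrated law. The sum $\sum_tu_t\cdot(e_{Y_t}-\pi(X_t))$ is a martingale under the true law. Both have increments bounded by $2$. By Lemma~\ref{lem:hoeffding}, with probability at least $1-3\eta$,
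\begin{equation}\label{eq:nofeedback}
\Big|\sum_tu_t\cdot(\pi(X_t)-h_t)\Big|\le2z .
\end{equation}
Let $Q=\sum_yq_yP_y$, $s=1/(2\sqrt n)$ and $P_y'=(1-s)P_y+sQ$. The target features still have law $Q$, the posterior is $\pi'=(1-s)\pi+sq$, and $\chi^2(P_y\|P_y')\le C/n$. Under $P'$, inequality~\eqref{eq:nofeedback} holds with $\pi'$ in place of $\pi$, with probability at least $1-3\eta$. That event depends only on the source sample, the target features and the forecaster's randomization. Of these, only the source sample changes in law. By Lemma~\ref{lem:change}, the event has probability at least $1-C\sqrt\eta$ under $P$. Since $\pi'-h_t=(1-s)(\pi-h_t)-su_t$, the two inequalities together imply $s\sum_t\|u_t\|_2^2\le4z$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}[Hoeffding's inequalities~\cite{hoeffding}]\label{lem:hoeffding}
If $\bar\xi_s$ is the mean of the first $s$ terms of an i.i.d.\ $[0,1]$-valued sequence with expectation $p$, then $\Prob(\sup_{s\ge n}|\bar\xi_s-p|>\varepsilon)\le2e^{-2n\varepsilon^2}$. If $(F_t)$ is a martingale with $F_0=0$ and increments bounded by $b$ in absolute value, then $\Prob(|F_T|>z)\le2e^{-z^2/(2Tb^2)}$.
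\end{lemma}

The supremum over $s\ge n$ is obtained by using Doob's inequality in the usual proof, since $(\bar\xi_s)$ is a reverse martingale.

\begin{lemma}\label{lem:posterior}
Let $\phi,\phi'$ be joint densities of $(X,Y)$ with posteriors $\pi,\pi'$. Then $\E_\phi\|\pi(X)-\pi'(X)\|_1\le2\|\phi-\phi'\|_{L^1}$.
\end{lemma}

\begin{proof}
If $m,m'$ are the marginal densities of $X$, then $m(\pi-\pi')=(\phi-\phi')+(m'-m)\pi'$. Each term has $L^1$ norm at most $\|\phi-\phi'\|_{L^1}$.
\end{proof}

\begin{lemma}\label{lem:change}
Let $\nu=\bigotimes_i\nu_i$ and $\nu'=\bigotimes_i\nu_i'$ be finite products of probability measures with $\chi^2(\nu_i\|\nu_i')<\infty$. If $0\le F\le1$, then $(\E_\nu F)^2\le\E_{\nu'}F\cdot\prod_i\big(1+\chi^2(\nu_i\|\nu_i')\big)$.
\end{lemma}

\begin{proof}
The product equals $\E_{\nu'}(d\nu/d\nu')^2$. Apply Cauchy--Schwarz and $F^2\le F$.
\end{proof}

\begin{lemma}[Krichevsky and Trofimov~\cite{kt}]\label{lem:kt}
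For i.i.d.\ labels with any law $q\in\Delta_K$, the estimator of Corollary~\ref{cor:main}(b) satisfies $\sum_{t\le T}\E\,\KL(q\|\widehat q_t)\le\frac{K-1}{2}\log T+C_K$, where $C_K$ depends only on $K$.
\end{lemma}

\end{document}
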